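# Higher Order Shell Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Langford and McAllester showed that the shell decomposition gives the best generalization bound obtainable from the true error rates of individual hypotheses. When the hypotheses are dependent, this bound can be far from the truth. We ask what is gained from the joint error rates of sets of at most $k$ hypotheses. For $m$ examples and a class $\mathcal H$ with $\ln|\mathcal H|$ proportional to $m$, we show that these rates determine the best training error in every shell to within $(1+o_k(1))\ln|\mathcal H|/(2m\ln k)$. The constant is optimal. The resulting hierarchy of bounds converges to the actual worst-case generalization error away from phase transitions, whatever the dependence among the hypotheses. For Gibbs learning at a positive temperature, convergence is exponential in $k$. For noise-free learning of a random target, the critical sample size is determined up to a factor $1+O(1/k^2)$, which is also optimal.

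**Keywords:** shell bounds, learning curves, phase transitions, bounded indistinguishability

## 1. Introduction

A shell bound examines a finite class one hypothesis at a time. It groups the hypotheses by true error rate and applies the union bound within each group. Here we allow a bound to examine $k$ hypotheses at a time: for every set of at most $k$ hypotheses, it is given the probability that all of them err on a random example. How large must $k$ be for this information to determine how much the class overfits?

For a simple example, take $e^{m/10}$ hypotheses of true error $1/2$. If they err independently, the best training error on $m$ examples is near $0.28$, as the shell bound predicts. If they are copies of one hypothesis, it is near $1/2$. Pairs distinguish these two classes. But the best training error depends on exponentially many hypotheses, and one might expect that some form of dependence affects it greatly while remaining invisible in all small sets. We show that this cannot happen. The joint error rates of order $k$ determine the smallest number of training mistakes to within about $\log_{k^2}|\mathcal H|$. When $\ln|\mathcal H|/m$ is bounded, any fixed accuracy is therefore reached at an order that does not grow with the problem.

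We also give a matching lower bound, including the constant. The construction uses independent hypotheses whose common error rate is drawn afresh for each example.

The rate of convergence depends on the learner. For a Gibbs learner at a fixed temperature it is exponential in $k$. For a target drawn from a prior, with noise-free labels, two problems that agree to order $k$ have learning curves satisfying

$$g_Q(m+n)\le g_P(m)+\frac{4m}{k^2n}+\frac1{2n}.$$

Neither the size of the class nor the prior appears here, and the term $m/(k^2n)$ cannot be improved.

Shell bounds were introduced by Haussler, Kearns, Seung and Tishby [7]. Langford and McAllester [8] gave a version computable from the histogram of training errors. They also proved, using independent hypotheses, that the version based on true errors is asymptotically optimal. This settles our question for $k=1$. Scheffer and Joachims [14] use the independence model for model selection.

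Gaussian approximation uses the information available at $k=2$. The comparison inequalities of Talagrand [16] and Sharma [15], and recent high-dimensional central limit theorems [3], are accurate when $\ln|\mathcal H|$ is small relative to $m$. Shell bounds concern the regime in which the two are proportional. Our lower bound shows that no method based on pairs is exact in this regime. We know of no earlier result, valid for arbitrary classes, in which the error in this regime vanishes as the order increases.

The closest earlier result is the approximate inclusion-exclusion theorem of Linial and Nisan [9], also studied as bounded indistinguishability [1]. It says that intersections of order about $\sqrt N$ are necessary and sufficient to approximate the probability of a union of $N$ events. This is our question for a single training example. Applying it directly to a large sample would require $k$ exponential in $m$.

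The tools we use are known. We exchange examples one at a time in a log partition function, as in Lindeberg's method [2, 16]. Expanding the resulting increment in joint moments is standard for diluted spin glasses [4, 11]. The duality between polynomial approximation and moment matching appears in [9], and Wu and Yang use it for entropy and support size estimation [17, 18].

Like the uncomputable bound of [8], our bounds are functions of population quantities. They identify what information suffices, and we make no claim that they can be evaluated efficiently.

## 2. Mathematical Preliminaries

Let $\mathcal H$ be a finite class. A labeled example determines an error vector $\ell\in\{0,1\}^{\mathcal H}$, where $\ell_h=1$ if $h$ errs on it. We identify a learning problem with the distribution $P$ of this vector. Every distribution arises in this way: take a fair bit as the label, add it modulo 2 to each coordinate of $\ell$ to get the instance, and let $h$ read coordinate $h$.

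A sample $S$ consists of $m$ independent examples. We write $e(h)$ and $\hat e(h)$ for true and training error. As in [8], $\forall^\delta S\ \Phi$ means that $\Phi$ holds with probability at least $1-\delta$. McDiarmid's inequality [10] says that if replacing one example changes $X(S)$ by at most $c/m$, then

$$\forall^\delta S\quad |X-\mathbb E X|\le c\sqrt{\frac{\ln(2/\delta)}{2m}}. \tag{1}$$

The *joint error rate* of $T\subseteq\mathcal H$ is $e_P(T)=P(\ell_h=1\text{ for all }h\in T)$. We say that $P$ and $Q$ *agree to order $k$*, written $P\sim_kQ$, if $e_P(T)=e_Q(T)$ whenever $|T|\le k$. Equivalently, any $k$ coordinates have the same joint distribution under $P$ and $Q$.

For a probability distribution $\nu$ on $\mathcal H$, put $Y_\nu=\sum_h\nu(h)\ell_h$. Then

$$\mathbb E_PY_\nu^j=\sum_{h_1,\dots,h_j}\nu(h_1)\cdots\nu(h_j)\,e_P(\{h_1,\dots,h_j\}). \tag{2}$$

Let $\mathcal E_k(\varphi)$ be the error of the best uniform approximation to $\varphi$ on $[0,1]$ by a polynomial of degree at most $k$. By (2), if $P\sim_kQ$ then

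$$|\mathbb E_P\varphi(Y_\nu)-\mathbb E_Q\varphi(Y_\nu)|\le2\mathcal E_k(\varphi). \tag{3}$$

We apply this to the following functions, where $0<\theta<1$:

$$\varphi_\theta(y)=\ln(1-(1-\theta)y),\qquad \psi(y)=-y\ln y-(1-y)\ln(1-y).$$

The estimates we need are classical. We derive them to obtain explicit constants.

**Lemma 2.1** *For $k\ge1$,*

$$\mathcal E_k(\varphi_\theta)\le\frac{e^{-2k\sqrt\theta}}{k\sqrt\theta},\qquad \mathcal E_k(\psi)\le\frac1{2k^2}.$$

**Proof** Substitute $y=\sin^2(\omega/2)$, so that $\cos j\omega$ is a polynomial of degree $j$ in $y$. With $\rho=(1-\sqrt\theta)/(1+\sqrt\theta)$ we have $1-(1-\theta)y=\frac14(1+\sqrt\theta)^2|1+\rho e^{i\omega}|^2$. Hence

$$\varphi_\theta(y)=\text{const}-2\sum_{j\ge1}\frac{(-\rho)^j}{j}\cos j\omega.$$

The terms with $j>k$ total at most $\frac2k\rho^k\frac{\rho}{1-\rho}$ in absolute value. The first estimate follows from $\rho\le e^{-2\sqrt\theta}$ and $\rho/(1-\rho)\le1/(2\sqrt\theta)$.

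Next multiply the Fourier series $\ln y=-2\ln2-2\sum_{j\ge1}\cos(j\omega)/j$ by $y=(1-\cos\omega)/2$. For $j\ge2$, the coefficient of $\cos j\omega$ in $y\ln y$ is $1/(j(j^2-1))$. Replacing $y$ by $1-y$ changes the signs of the odd terms, so

$$\psi(y)=\text{const}-\sum_{j=2,4,6,\dots}\frac{2\cos j\omega}{j(j^2-1)}. \tag{4}$$

Since $\frac{2}{j(j^2-1)}\le\frac1{2(j-1)^2}-\frac1{2(j+1)^2}$, the terms with $j>k$ total at most $1/(2k^2)$. ∎

## 3. The Upper Bound

A generalization bound asserts that no hypothesis of large true error has small training error. It is therefore a statement about the best training error in a fixed set of hypotheses. For nonempty $A\subseteq\mathcal H$ define

$$\hat e(A)=\min_{h\in A}\hat e(h),\qquad a_P(A)=\mathbb E_P\,\hat e(A),\qquad F_P(A,\theta)=\frac1m\mathbb E_P\ln\sum_{h\in A}\theta^{m\hat e(h)}.$$

**Lemma 3.1** *Problems that agree to order $k$ have nearly the same log partition functions. Formally, if $P\sim_kQ$ then*

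$$|F_P(A,\theta)-F_Q(A,\theta)|\le2\mathcal E_k(\varphi_\theta).$$

We prove the lemma at the end of the section. To use it, define

$$\sigma_P(A,\theta)=\mathbb E_P\ln\sum_{h\in A}\theta^{m(\hat e(h)-\hat e(A))}.$$

The sum is an effective size of $A$, read from the histogram of training errors. A hypothesis making $j$ more mistakes than the best is counted with weight $\theta^j$. In particular, $0\le\sigma_P(A,\theta)\le\ln|A|$. We can now state the main theorem.

**Theorem 3.2** *The joint error rates of order $k$ nearly determine the best training error in every set of hypotheses. Formally, if $P\sim_kQ$, then for every nonempty $A$ and every $\theta\in(0,1)$,*

$$a_P(A)-a_Q(A)\le\frac{1}{\ln(1/\theta)}\left(\frac{\sigma_P(A,\theta)}m+\frac{2e^{-2k\sqrt\theta}}{k\sqrt\theta}\right). \tag{5}$$

*In particular, for $k\ge3$,*

$$|a_P(A)-a_Q(A)|\le\Delta_k\equiv\frac{\frac1m\ln|\mathcal H|+\frac2{k^2}}{2\ln(k/\ln k)}. \tag{6}$$

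**Proof** Put $\beta=\ln(1/\theta)$. By definition, $F_P=-\beta a_P+\sigma_P/m$ and $F_Q\ge-\beta a_Q$. Thus

$$\beta(a_P-a_Q)\le\sigma_P/m+F_Q-F_P. \tag{7}$$

Lemmas 3.1 and 2.1 give (5). For (6), take $\theta=(\ln k/k)^2$ and apply (5) in both directions. ∎

The bound (5) can be much smaller than (6). Suppose that $\ln|A|=O(m)$ and that, with probability tending to one, for every $j$ at most $e^{o(m)}C^j$ hypotheses make $j$ more mistakes than the best, where $C>1$. With $\theta=1/C$, the right side of (5) has a large-sample limit that is exponentially small in $k$.

We now turn the theorem into a generalization bound. For $q\in\{0,\frac1m,\dots,1\}$, let $\mathcal H_{\ge q}=\{h:e(h)\ge q\}$ and

$$a_k(q)=\min_{Q\sim_kP}a_Q(\mathcal H_{\ge q}),$$

with $a_k(q)=\infty$ if $\mathcal H_{\ge q}$ is empty. Fix $\delta\in(0,1)$ and put $\eta=\sqrt{\ln(2(m+1)/\delta)/(2m)}$. Taking the maximum of an empty set to be zero, define

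$$B_k(\hat e)=\max\{q:a_k(q)\le\hat e+\eta\},\qquad W(\hat e)=\max\{e(h):\hat e(h)\le\hat e\}.$$

We call $B_k$ the *shell bound of order $k$*. It depends only on joint error rates of order at most $k$, and it is nonincreasing in $k$. The random quantity $W$ is the actual worst true error at a given training error, which is the quantity a uniform bound must control.

**Theorem 3.3** *The shell bound of order $k$ is valid, and it is attained after a small increase in training error. Formally, for $k\ge3$ we have $\forall^\delta S\ \forall\hat e$,*

$$W(\hat e)-\frac1m\le B_k(\hat e)\le W(\hat e+\Delta_k+2\eta).$$

**Proof** By (1) and a union bound over $q$, with probability at least $1-\delta$ every nonempty $\mathcal H_{\ge q}$ satisfies $|\hat e(\mathcal H_{\ge q})-a_P(\mathcal H_{\ge q})|\le\eta$. Assume this event.

If $\hat e(h)\le\hat e$ and $q=\lfloor me(h)\rfloor/m$, then $a_k(q)\le a_P(\mathcal H_{\ge q})\le\hat e+\eta$. So $q\le B_k(\hat e)$, which proves the first inequality.

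Conversely, if $a_k(q)\le\hat e+\eta$, then (6) gives $\hat e(\mathcal H_{\ge q})\le\hat e+\Delta_k+2\eta$. This proves the second. ∎

The minimization over $Q$ can be avoided. By (6), any single model that agrees with $P$ to order $k$ predicts every $a_P(A)$ to within $\Delta_k$. One choice is the model of maximum entropy, which for $k=1$ is the model of independent hypotheses.

**Proof of Lemma 3.1** Change the distribution of the examples from $P$ to $Q$ one position at a time. At position $i$, condition on the other $m-1$ examples, whose joint distribution is the same before and after the change. Let $x_h$ be the number of mistakes of $h$ on them. Put $Z=\sum_{h\in A}\theta^{x_h}$ and $\nu(h)=\theta^{x_h}/Z$ for $h\in A$. If the $i$th error vector is $\ell$, then

$$\ln\sum_{h\in A}\theta^{x_h+\ell_h}=\ln Z+\varphi_\theta(Y_\nu).$$

The vector $\ell$ is independent of $Z$ and $\nu$. By (3), changing its distribution changes the expectation by at most $2\mathcal E_k(\varphi_\theta)$. Sum over the positions and divide by $m$. ∎

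## 4. Asymptotic Analysis and Phase Transitions

Following [8], consider a sequence of problems $(\mathcal H_m,P_m)$ with $\ln|\mathcal H_m|/m\to s>0$. Write $B_{k,m}$ and $W_m$ for the corresponding functions. The quantity $\Delta_k$ converges to

$$\bar\Delta_k=\frac{s+2/k^2}{2\ln(k/\ln k)}.$$

Suppose there is a nondecreasing function $\bar W$ on the real line such that $W_m(\hat e)\to\bar W(\hat e)$ in probability at its continuity points. The jumps of $\bar W$ are phase transitions of the problem itself. They need not coincide with those of the ordinary shell bound.

**Theorem 4.1** *Away from phase transitions, the higher order bounds converge to the truth. Formally, if $\bar W$ is continuous at $\hat e$, $k\ge3$ and $t>\bar\Delta_k$, then*

$$\bar W(\hat e)\le\liminf_{m\to\infty}B_{k,m}(\hat e)\le\limsup_{m\to\infty}B_{k,m}(\hat e)\le\bar W(\hat e+t).$$

*Both middle terms therefore tend to $\bar W(\hat e)$ as $k\to\infty$.*

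**Proof** Choose $t'\in(\bar\Delta_k,t)$ with $\bar W$ continuous at $\hat e+t'$. For large $m$, Theorem 3.3 places $B_{k,m}(\hat e)$ between $W_m(\hat e)-1/m$ and $W_m(\hat e+t')$ with probability at least $1-\delta$. The bound is deterministic and the two endpoints converge in probability, which gives the inequalities. The last statement follows from $\bar\Delta_k\to0$. ∎

Langford and McAllester observed that the histogram of training errors is a smeared version of the histogram of true errors, and described the smearing for independent hypotheses. For dependent hypotheses, it is controlled by the joint error rates. Let $\hat e_{(r)}$ be the $r$th smallest training error in $\mathcal H$.

**Theorem 4.2** *If $P\sim_kQ$ with $k\ge3$, then for $1\le r\le|\mathcal H|$,*

$$\mathbb E_Q\,\hat e_{(\lceil r/m^2\rceil)}\le\mathbb E_P\,\hat e_{(r)}+\Delta_k+\frac2m.$$

**Proof** We may assume $m\ge2$. Form $A$ by drawing $\lceil|\mathcal H|\ln m/r\rceil$ hypotheses uniformly with replacement, independently of the sample. For any ranking of $\mathcal H$, the probability that $A$ misses the first $r$ hypotheses is at most $1/m$. The probability that it meets the first $\lceil r/m^2\rceil-1$ is at most $(1+\ln m)/m^2\le1/m$. Hence

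$$\mathbb E_Q\,\hat e_{(\lceil r/m^2\rceil)}-\frac1m\le\mathbb E_Aa_Q(A)\le\mathbb E_Aa_P(A)+\Delta_k\le\mathbb E_P\,\hat e_{(r)}+\frac1m+\Delta_k.\qquad∎$$

Each $\hat e_{(r)}$ is concentrated by (1), and the factor $m^2$ is negligible on the exponential scale. So the whole cumulative histogram is determined up to a horizontal shift of $\bar\Delta_k$.

Finally, consider the Gibbs learner, which draws $h$ with probability $\nu_S(h)\propto\theta^{m\hat e(h)}$. Let $A$ be the set of hypotheses whose true error lies outside a given interval, and assume it is nonempty. The variable $\frac1m\ln\nu_S(A)$ has expectation $F_P(A,\theta)-F_P(\mathcal H,\theta)$, and it satisfies (1) with $c=2\ln(1/\theta)$. By Lemma 3.1, its expectation is determined at order $k$ to within $4e^{-2k\sqrt\theta}/(k\sqrt\theta)$. Thus if the learner leaves the interval with probability at most $e^{-\lambda m}$ on typical samples, where $0<\lambda<1/2$, then an order $k=O(\theta^{-1/2}\ln(1/\lambda))$ suffices to show that this probability is exponentially small.

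## 5. Asymptotic Optimality of Theorem 3.2

All our lower bounds use one construction. Given a random variable $Y\in[0,1]$, let $M(Y)$ be the distribution on $\{0,1\}^{\mathcal H}$ obtained by drawing $Y$ and then drawing independent bits with mean $Y$. Its joint error rates are $\mathbb EY^{|T|}$. So $M(Y)\sim_kM(Y')$ whenever $Y$ and $Y'$ share their first $k$ moments.

The next lemma is a form of the Chebyshev construction used in [9, 18].

**Lemma 5.1** *Let $k\ge1$, $\gamma>0$ and $w=\tanh^2(\gamma/k)$. There are random variables $U,V\in[0,1]$ with the same first $k$ moments such that $V\ge w$ always and $\Pr(U=0)=1/\cosh^2\gamma$.*

**Proof** Let $C(x)=T_k\big(\frac{1+w-2x}{1-w}\big)$, where $T_k$ is the Chebyshev polynomial. There are points $w=x_0<\dots<x_k=1$ with $C(x_i)=(-1)^i$. Also $C(0)=T_k(\cosh(2\gamma/k))=\cosh2\gamma$. By Lagrange interpolation, every polynomial $R$ of degree at most $k$ satisfies

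$$R(0)=\sum_i\lambda_iR(x_i),\qquad\lambda_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i}. \tag{8}$$

The sign of $\lambda_i$ is $(-1)^i$. Taking $R=1$ and $R=C$ gives $\sum\lambda_i=1$ and $\sum|\lambda_i|=\cosh2\gamma$. Hence

$$\sum_{i\text{ even}}\lambda_i=1+\sum_{i\text{ odd}}|\lambda_i|=\cosh^2\gamma.$$

For even $i$, let $V=x_i$ with probability $\lambda_i/\cosh^2\gamma$. For odd $i$, let $U=x_i$ with probability $|\lambda_i|/\cosh^2\gamma$, and let $U=0$ otherwise. The moments agree by (8). ∎

**Theorem 5.2** *Let $k,\gamma,w$ be as above. Let $s>0$ and $0<q<1$, and suppose that $0<p\le\min(q,1-q)$ and $p\ln(1/w)<s$. There are problems $P_m\sim_kQ_m$ on $\lceil e^{sm}\rceil$ hypotheses, all of true error $q$, such that*

$$\liminf_{m\to\infty}\big(a_{P_m}(\mathcal H_m)-a_{Q_m}(\mathcal H_m)\big)\ge\frac p{\cosh^2\gamma}.$$

**Proof** Each example is *active* with probability $p$. On an active example, take $Y=1-U$ for $P_m$ and $Y=1-V$ for $Q_m$. On other examples, in both problems, take $Y=1$ with probability $b$ and $Y=0$ otherwise. Choose $b$ so that $p(1-\mathbb EU)+(1-p)b=q$. The condition $p\le\min(q,1-q)$ ensures that $b\in[0,1]$. The two distributions $M(Y)$ agree to order $k$.

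Under $P_m$, every hypothesis errs on an active example with $U=0$. Thus

$$a_{P_m}(\mathcal H_m)\ge(1-p)b+p/\cosh^2\gamma.$$

Under $Q_m$, condition on which examples are active and on all the values of $Y$. If $J$ examples are active, then each hypothesis is correct on all of them with probability at least $w^J$, independently of the other hypotheses. Since $J/m\to p$, we have $e^{sm}w^J\to\infty$ in probability. So with probability tending to one, some hypothesis errs only on inactive examples. Therefore $a_{Q_m}(\mathcal H_m)\to(1-p)b$. ∎

For fixed $s$ and large $k$, take $\gamma=1/\ln k$ and $p=s/(1+\ln(1/w))$. Then $\ln(1/w)=2\ln(k\ln k)+o(1)$. Combining the theorem with (6) gives the exact rate.

**Corollary 5.3** *Fix $s>0$. The supremum of $\limsup_m|a_{P_m}(\mathcal H_m)-a_{Q_m}(\mathcal H_m)|$ over all sequences with $P_m\sim_kQ_m$ and $\ln|\mathcal H_m|/m\to s$ is, as $k\to\infty$,*

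$$\frac{s}{2\ln k}\left(1+O\!\left(\frac{\ln\ln k}{\ln k}\right)\right).$$

Lemma 3.1 is exactly optimal for every $k$, $m$ and $\theta$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation two annihilates the polynomials of degree at most $k$ and integrates $\varphi_\theta$ to $2\mathcal E_k(\varphi_\theta)$. Its positive and negative parts are probability distributions with the same first $k$ moments. For $P=M(Y)$ and fixed $m$, the law of large numbers over the hypotheses gives

$$F_P(\mathcal H,\theta)-\tfrac1m\ln|\mathcal H|\to\mathbb E\varphi_\theta(Y)\qquad\text{as }|\mathcal H|\to\infty.$$

The two distributions therefore attain the bound in the limit.

At a phase transition, the hierarchy can fail to reach the truth. Fix $q\in(0,1)$ and $s>\ln\frac1{1-q}$, and take $\lceil e^{sm}\rceil$ hypotheses. Apply Lemma 5.1 with order $m$ and $\gamma=1$, and make examples active with probability $m^{-1/2}$. On inactive examples let $Y=q$. On active examples let $Y=1-(1-q)U$ for $P_m$ and $Y=1-(1-q)V$ for $Q_m$. All true errors are at least $q$.

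Under $P_m$, with probability tending to one, a single example refutes every hypothesis, so $W_m(0)=0$. Under $Q_m$, Chebyshev's inequality gives $J\le m^{2/3}$ except with probability $O(m^{-5/6})$. On that event, the hypotheses are independently consistent with conditional probability at least $(1-q)^mw^J=(1-q)^me^{-o(m)}$. Hence $a_{Q_m}(\mathcal H_m)=o(\eta)$, and for large $m$ we have $B_{k,m}(0)\ge q-1/m$ at every order $k\le m$.

## 6. Random Targets

The last example shows that the joint error rates of a fixed order need not determine the error of a consistent learner on a fixed target. They do nearly determine it when the target is random.

We use the setting of Haussler, Kearns and Schapire [6]. A target $f$ is drawn from a prior $\pi$ on $\mathcal H$, and it labels $m$ independent instances. The learner draws from $\pi$ conditioned on consistency with the sample. Let $g_{P,\pi}(m)$ be its expected true error.

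In this section an instance $x$ is identified with the vector of predictions $(h(x))_{h\in\mathcal H}$, and $P$ is the distribution of that vector. Thus $P\sim_kQ$ is a condition on unlabeled data, and (3) holds with $Y_\nu=\sum_h\nu(h)h(x)$.

**Theorem 6.1** *Agreement to order $k$ nearly determines the learning curve. Formally, if $P\sim_kQ$ with $k\ge2$, then for every prior $\pi$, every $m\ge0$ and every $n\ge1$,*

$$g_{Q,\pi}(m+n)\le g_{P,\pi}(m)+\frac{4m}{k^2n}+\frac1{2n}.$$

The roles of $P$ and $Q$ can be exchanged. So for $m\ge k^2$, a sudden drop of height $\epsilon$ in the curve is located to within a factor $1+O(1/(k^2\epsilon))$ in sample size.

The proof first compares information and then converts information into error. Let $L_P(\pi)$ be the conditional entropy of the $m$ labels given the instances.

**Lemma 6.2** *If $P\sim_kQ$, then $|L_P(\pi)-L_Q(\pi)|\le m/k^2$ for every prior $\pi$.*

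**Proof** Change the distribution of one instance at a time. By the chain rule, the only part of the entropy that depends on the $i$th instance is $\mathbb E\psi(Y_\nu)$, where $\nu$ is the posterior given the other labeled examples. The instance is independent of $\nu$. By (3) and Lemma 2.1, each change contributes at most $1/k^2$. ∎

For the conversion, we observe the target through Gaussian noise. Define the unit vector $v(h)$ with coordinates $\sqrt{Q(x)}\,(2h(x)-1)$. Put $Z_u=\sqrt u\,v(f)+G$, where $G$ is an independent standard Gaussian vector. Let $C_u$ be the conditional covariance matrix of $v(f)$ given $Z_u$. We use two identities, valid for every prior, from [5] and [12] respectively:

$$I(f;Z_t)=\frac12\int_0^t\mathbb E\operatorname{tr}C_u\,du,\qquad\frac d{du}\mathbb E\operatorname{tr}C_u=-\mathbb E\operatorname{tr}C_u^2. \tag{9}$$

The next lemma compares a noisy observation with exact ones, an idea familiar from information percolation [13].

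**Lemma 6.3** *If $f$ has prior $\nu$ and $t=n/2$, then*

$$t\,g_{Q,\nu}(n)-\tfrac14\le I(f;Z_t)\le t\,g_{Q,\nu}(0).$$

**Proof** Let $C_{u,j}$ be the conditional covariance of $v(f)$ given $Z_u$ and $j$ labeled examples from $Q$. Put $D(u,j)=\mathbb E\operatorname{tr}C_{u,j}$. Since $\|v(h)-v(h')\|^2=4Q(h\ne h')$, we have $D(0,j)=2g_{Q,\nu}(j)\le1$. Applying (9) conditionally on the examples gives $\partial_uD(u,j)=-\mathbb E\operatorname{tr}C_{u,j}^2\le0$. The upper bound follows from the first identity in (9).

If $\xi$ and $\xi'$ take values $\pm1$, revealing $\xi$ reduces the expected variance of $\xi'$ by at least $\operatorname{Cov}(\xi,\xi')^2$. This follows from Cauchy–Schwarz and $\operatorname{Var}\xi\le1$. Apply it under the posterior to $\xi=2f(x)-1$ and $\xi'=2f(x')-1$, and average over independent $x,x'\sim Q$. We get

$$D(u,j+1)-D(u,j)\le-\mathbb E\operatorname{tr}C_{u,j}^2=\partial_uD(u,j). \tag{10}$$

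In particular, $g_{Q,\nu}$ is nonincreasing.

Let $J_r$ be Poisson with mean $r$. Since $D$ and $\partial_uD$ are bounded, we may differentiate $\mathbb ED(u-r,J_r)$ term by term in $r$. By (10) the derivative is nonpositive. Comparing $r=0$ with $r=u$ gives

$$D(u,0)\ge2\,\mathbb Eg_{Q,\nu}(J_u)\ge2g_{Q,\nu}(n)\Pr(J_u\le n).$$

For $u\le t$, Chebyshev's inequality gives $\Pr(J_u>n)\le u/t^2$. Integrating and using (9), we obtain $I(f;Z_t)\ge g_{Q,\nu}(n)(t-\frac12)$. The lower bound follows because $g_{Q,\nu}(n)\le\frac12$. ∎

**Proof of Theorem 6.1** Let $t=n/2$ and $Z=Z_t$, and let $S$ be a labeled sample of size $m$. The variables $S$ and $Z$ are independent given $f$, and the instances are independent of $(f,Z)$. Writing $\pi_Z$ for the posterior given $Z$, we have

$$I_P(f;Z\mid S)=I(f;Z)-I_P(S;Z)=I(f;Z)-L_P(\pi)+\mathbb EL_P(\pi_Z).$$

The same formula holds for $Q$. By Lemma 6.2,

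$$I_Q(f;Z\mid S)\le I_P(f;Z\mid S)+2m/k^2.$$

Now apply Lemma 6.3 with $\nu$ equal to the posterior given $S$, and average over $S$. When $S$ is drawn from $Q$, the lower bound gives $I_Q(f;Z\mid S)\ge t\,g_{Q,\pi}(m+n)-\frac14$. When $S$ is drawn from $P$, the upper bound gives $I_P(f;Z\mid S)\le t\,g_{P,\pi}(m)$, because $k\ge2$ implies $g_{Q,\nu}(0)=g_{P,\nu}(0)$. Combine the three inequalities and divide by $t$. ∎

The tradeoff between the height of a drop and the uncertainty in its location is optimal up to a constant.

**Theorem 6.4** *Let $k\ge3$ and $\psi(1/k^2)\le\epsilon\le1/2$, and put $n=\lfloor m/(1000k^2\epsilon)\rfloor$. There are problems $P_m\sim_kQ_m$, with uniform priors $\pi_m$, such that*

$$\lim_{m\to\infty}g_{P_m,\pi_m}(m)=0,\qquad\liminf_{m\to\infty}g_{Q_m,\pi_m}(m+n)\ge\epsilon/2.$$

**Proof** We first construct two distributions with matching moments and different mean entropies. Let $c_j=\max(0,k-|j|)$, so that $\sum c_j=k^2$ and $\sum c_j^2=(2k^3+k)/3$. Define the Jackson kernel

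$$K(\omega)=\frac{\big|\sum_jc_je^{ij\omega}\big|^2}{\sum_jc_j^2}=\sum_{|l|\le2k-2}K_le^{il\omega}.$$

Here $K_l\ge0$, $K_0=1$, and $\sum_{l\text{ even}}K_l\ge K(0)/2\ge k/2$, the last because $K$ is nonnegative at the half period.

Let $Y_\pm=\sin^2(\omega/2)$, where $\omega$ has density $K(\omega)(1\pm\cos4k\omega)$ with respect to the uniform distribution on the circle. All frequencies of $K(\omega)\cos4k\omega$ lie strictly between $2k$ and $6k$. So both functions are probability densities, and $Y_+$ and $Y_-$ share their first $k$ moments. By Parseval's identity,

$$\mathbb EY_\pm=\frac{\sum_j(c_j-c_{j-1})^2}{4\sum_jc_j^2}\le\frac1{k^2}.$$

Concavity of $\psi$ then gives $\mathbb E\psi(Y_\pm)\le\epsilon$. By (4),

$$\mathbb E\psi(Y_-)-\mathbb E\psi(Y_+)=\sum_{l\text{ even}}\frac{2K_l}{(4k+l)((4k+l)^2-1)}\ge\frac1{216k^2}.$$

Let $Y_P$ equal $1/2$ with probability $\epsilon$ and $Y_-$ otherwise. Define $Y_Q$ in the same way from $Y_+$. Their mean entropies $R_P=\mathbb E\psi(Y_P)$ and $R_Q=\mathbb E\psi(Y_Q)$ satisfy $R_Q\le2\epsilon$ and $R_P-R_Q\ge1/(432k^2)$. We can therefore choose $s$ with

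$$R_Q\left(1+\frac1{1000k^2\epsilon}\right)<s<R_P.$$

Take $N=\lceil e^{sm}\rceil$ hypotheses, with $P_m=M(Y_P)$ and $Q_m=M(Y_Q)$.

Condition on the target, the values $Y_i$ used to generate the instances, and the labels $y_i$. The other hypotheses are independently consistent, each with probability $p=\prod_iY_i^{y_i}(1-Y_i)^{1-y_i}$. Before conditioning, $-\ln p$ is a sum of independent, identically distributed terms with mean $R_P$ or $R_Q$.

With $m$ examples from $P_m$, we have $Np\to0$ in probability. The target is then the only consistent hypothesis with probability tending to one. With $m+n$ examples from $Q_m$, we have $Np\to\infty$ in probability, so the learner picks the target with probability tending to zero. Every other hypothesis has true error $2\mathbb E[Y_Q(1-Y_Q)]\ge\epsilon/2$. ∎

## 7. Improvements and Limitations

Theorem 3.2 survives if the joint error rates are known only approximately, and only from one side. Suppose that $k\ge3$, $\zeta\ge0$, and $e_P(T)\le e_Q(T)+\zeta$ for all $|T|\le k$. Then

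$$a_P(A)\le a_Q(A)+\zeta+\frac{\frac1m\ln|A|+\frac1k}{\ln(k/\ln k)}.$$

To prove this, take $\theta=\ln k/k$ and write $-\varphi_\theta(y)=\sum_{j\ge1}(1-\theta)^jy^j/j$. The coefficients are positive and sum to $\ln(1/\theta)$. Those with $j>k$ sum to at most $e^{-k\theta}/(k\theta)\le1/k$. Using (2) in the proof of Lemma 3.1 gives $F_Q-F_P\le\zeta\ln(1/\theta)+1/k$, and (7) finishes the argument.

Two other natural extensions fail.

- **VC dimension cannot replace $\ln|\mathcal H|$.** Take the indicators of subsets of $[0,1]$ with at most $d\le m$ elements, and let every label be 1. Whether instances are uniform on $[0,1]$ or on $[2,3]$, every joint error rate of finite order equals 1. The best training errors are $1-d/m$ and $1$.
- **A histogram of tuples on the exponential scale is not enough.** Take $k$ independent hypotheses of error $q$, each copied $N$ times, and form a second class by adding $N$ further independent hypotheses of error $q$. Every joint distribution occurring among ordered $k$-tuples of either class occurs between $N^k$ and $(k+1)^kN^k$ times in each. Yet for $N=\lceil e^{sm}\rceil$, only the second class overfits. One needs to know which sets have which joint error rates.

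## 8. Discussion and Conclusion

The shell bound is the first member of a convergent hierarchy. Because the examples are independent, each one acts on the class through a single number, the weighted fraction of hypotheses that err on it. Joint error rates of order $k$ give the first $k$ moments of that number. What remains uncertain is measured by polynomial approximation, and the function to be approximated depends on the learner.

| Quantity | Worst-case uncertainty at order $k$ |
|---|---|
| Gibbs log partition function per example | exactly $2\mathcal E_k(\varphi_\theta)$, exponentially small in $k$ |
| Relative location of a drop of fixed height, for a random target | $\Theta(1/k^2)$ |
| Best training error, when $\ln\lvert\mathcal H\rvert/m\to s$ | $(1+o(1))\,s/(2\ln k)$ |

We have not given an efficient way to evaluate these bounds. The table of joint error rates has at most $|\mathcal H|^k$ entries, while the definition of $B_k$ ranges over distributions on $\{0,1\}^{\mathcal H}$. It remains open whether a bound of comparable accuracy can be computed in time polynomial in the size of the table.
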